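# A Short Proof of Superlinear Convergence for the Cubic Regularized Symmetric Rank-1 Method with Bounded Matrices and No Skipped Updates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Chen, Lam and Chan obtained a $q$-step superlinear rate, for $q\ge d+1$, for the cubic regularized symmetric rank-1 method (CuREG-SR1) in dimension $d$. Their theorem concerns runs that stay near a nondegenerate minimizer, skip no update, and have bounded, uniformly positive definite matrices. We give a short proof of a stronger conclusion for such runs: the convergence is one-step Q-superlinear. The Armijo constant must be less than $1/2$. The original argument leaves this stepsize condition unstated, and we show that it is necessary. Our proof rests on the observation that the inverse Hessian approximations increase, and therefore converge. A separate determinant argument treats updates of either sign. If in addition the Hessian is Lipschitz, the regularization parameters are bounded and the usual denominator safeguard holds, it gives a $(d+1)$-step quadratic rate.

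**INDEX TERMS** quasi-Newton method, symmetric rank-1, cubic regularization, superlinear convergence, monotone matrix sequence.

## I. INTRODUCTION

Quasi-Newton methods minimize a smooth function $f:\mathbb R^d\to\mathbb R$ by the iteration

$$x_{k+1}=x_k+\lambda_kp_k,\qquad p_k=-H_k\nabla f(x_k),\tag{1}$$

where $\lambda_k$ is a stepsize and $B_k=H_k^{-1}$ approximates the Hessian. The symmetric rank-1 (SR1) update of these matrices can destroy positive definiteness. Benson and Shanno [2] used cubic regularization to prevent this, and Chen, Lam and Chan [1] analyzed a line search form of the resulting method, CuREG-SR1.

The main theorem of [1], its Theorem 3, concerns runs near a nondegenerate minimizer $x^*$ with $mI\preceq H_k\preceq MI$ and no skipped updates. It asserts that, for every $q\ge d+1$,

$$\|x_{k+q}-x^*\|\le\alpha_k\|x_k-x^*\|,\qquad \alpha_k\to0.\tag{2}$$

The proof in [1], the only one we know for this algorithm, adapts the SR1 analysis of Khalfan, Byrd and Schnabel [3]; see [5] for the trust region counterpart. An induction due to Conn, Gould and Toint [4] first bounds the errors in past secant equations. A singular value argument then finds, among any $d+1$ steps, one that is nearly a controlled combination of its predecessors. These estimates show that $B_k$ is accurate along that step. Finally, the selection is repeated $q-d$ times and combined with an error bound from [3].

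A different line of work exploits the order properties of SR1 [8], [9]. The closest to our argument is that of Wang, Fadili and Ochs [10], who obtain global rates with the trace as a potential. These works study other algorithms, in which a correction step forces the approximation to dominate the Hessian or its average along a step. CuREG-SR1 has no such step. Its sign tests, however, already make $\{H_k\}$ monotone, and this is all we need.

This paper contributes the following.

- For the runs described above, with Armijo constant $c_1<1/2$, we prove (2) for every $q\ge1$ (*Theorem 1*). The proof uses no past secant equations, singular values, selection of steps or Lipschitz continuity of the Hessian. Its only preliminary is the classical unit step argument of Dennis and Moré [6], [7], which we prove in full (*Lemma 1*).
- The argument of [1] also gives a power bound on $\alpha_k$, and it does not use the signs of the updates. With a Lipschitz Hessian, bounded regularization parameters and safeguarded denominators, we recover both features from one determinant, with a better exponent (*Theorem 2*). This result is not needed for Theorem 1.
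- We show that (2) can fail for every $c_1\in[1/2,1)$.

Section II states the algorithm, and Section III contains the complete proof of the main theorem. Section IV treats updates of either sign, Section V gives the examples, and Section VI concludes.

*Mathematical Notation:* Norms are Euclidean or spectral, and $\preceq$ is the semidefinite order. We write

$$g_k=\nabla f(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad e_k=\|x_k-x^*\|,\quad A=\nabla^2f(x^*).$$

A run stops if $g_k=0$, so we consider only infinite runs with $g_k\ne0$.

## II. ALGORITHM DEFINITION

### A. LINE SEARCH FRAMEWORK

Fix $c_1,\beta\in(0,1)$. Backtracking chooses $\lambda_k$ as the first $\lambda\in\{1,\beta,\beta^2,\dots\}$ that satisfies the Armijo condition

$$f(x_k+\lambda p_k)<f(x_k)+c_1\lambda g_k^Tp_k.\tag{3}$$

We use three assumptions, all among the hypotheses of [1, Theorem 3].

*Assumption 1:* $f$ is twice continuously differentiable, and $\nabla f$ is Lipschitz with constant $L$.

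*Assumption 2:* The iterates lie in a ball centered at a critical point $x^*$, on which $\nabla^2f\succeq\delta I$ for some $\delta>0$.

*Assumption 3:* $mI\preceq H_k\preceq MI$ for all $k$, with constants $m,M>0$.

Assumption 2 spells out the requirement in [1] that the iterates be close enough to a critical point with positive definite Hessian. Assumptions 1 and 2 give

$$\delta e_k\le\|g_k\|\le Le_k,\qquad \tfrac\delta2e_k^2\le f(x_k)-f(x^*)\le\tfrac L2e_k^2.\tag{4}$$

### B. CUBIC REGULARIZED SR1 METHOD

Given a regularization parameter $M_k$, put

$$z_k=y_k+\tfrac12M_k\|s_k\|s_k,\qquad D_k=(s_k-H_kz_k)^Tz_k.$$

The update is

$$H_{k+1}=H_k+\frac{(s_k-H_kz_k)(s_k-H_kz_k)^T}{D_k}.\tag{5}$$

Multiplying by $z_k$ gives $H_{k+1}z_k=s_k$, that is,

$$B_{k+1}s_k=z_k.\tag{6}$$

The denominator expands as $D_k=-(aM_k^2+bM_k+c)$, where

$$a=\tfrac14\|s_k\|^2s_k^TH_ks_k,\qquad b=\|s_k\|s_k^TH_ky_k-\tfrac12\|s_k\|^3,\qquad c=-(s_k-H_ky_k)^Ty_k.$$

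**Algorithm 1: CuREG-SR1, as stated in [1].** Choose $x_0$, $\epsilon\in(0,1)$ and $H_0\succ0$ (in [1], $H_0=I$). For $k=0,1,\dots$:

1. Compute $x_{k+1}$ by (1) with backtracking.
2. If $|(y_k-B_ks_k)^Ts_k|>\epsilon\|y_k-B_ks_k\|\|s_k\|$, consider two cases.
   - *Ordinary update.* If $c<0$, apply (5) with $M_k=0$.
   - *Regularized update* (Case II of [1]). If $c\ge0$, $b<0$ and $b^2-4ac>0$, apply (5) with $M_k=-b/(2a)$.
3. If neither update was made, *skip*: set $H_{k+1}=H_k$.

In an ordinary update $D_k=-c$, and in a regularized update $D_k=(b^2-4ac)/(4a)$. Both are positive, so

$$H_{k+1}\succeq H_k.\tag{7}$$

Moreover, $2aM_k+b=\|s_k\|\big(s_k^TH_kz_k-\frac12\|s_k\|^2\big)$. Every regularized update therefore satisfies

$$s_k^TH_kz_k=\tfrac12\|s_k\|^2.\tag{8}$$

## III. CONVERGENCE RESULTS

Define the relative secant error

$$\theta_k=\frac{\|y_k-B_ks_k\|}{\|s_k\|}.$$

The following lemma is the standard line search argument [6], [7]. It does not depend on how the matrices are generated.

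**Lemma 1.** *Consider (1) with backtracking under Assumptions 1–3. Then $x_k\to x^*$. If $c_1<1/2$, then for all large $k$ with $\theta_k\le\bar\theta:=(1-2c_1)/(2M)$,*

$$\lambda_k=1\qquad\text{and}\qquad e_{k+1}\le\frac{LM}{\delta}\,\theta_ke_k.\tag{9}$$

*Proof:* We have $-g_k^Tp_k=p_k^TB_kp_k\ge\|p_k\|^2/M$ and

$$f(x_k+\lambda p_k)\le f(x_k)+\lambda g_k^Tp_k+\tfrac L2\lambda^2\|p_k\|^2.$$

Hence (3) holds whenever $0<\lambda<2(1-c_1)/(LM)$, and the stepsizes are bounded away from zero. The decreases $f(x_k)-f(x_{k+1})\ge c_1\lambda_km\|g_k\|^2$ have a finite sum, because $f(x_k)\ge f(x^*)$. Thus $g_k\to0$ and $p_k\to0$, and $x_k\to x^*$ by (4).

It follows that $y_k=As_k+o(\|s_k\|)$. Since $p_k$ is parallel to $s_k$, this gives $\|(A-B_k)p_k\|\le(\theta_k+o(1))\|p_k\|$. By Taylor's formula and $g_k=-B_kp_k$,

$$\begin{aligned}f(x_k+p_k)-f(x_k)-c_1g_k^Tp_k&=-(\tfrac12-c_1)p_k^TB_kp_k+\tfrac12p_k^T(A-B_k)p_k+o(\|p_k\|^2)\\&\le\big(-\bar\theta+\tfrac12\theta_k+o(1)\big)\|p_k\|^2.\end{aligned}$$

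This is negative for large $k$ with $\theta_k\le\bar\theta$, so $\lambda_k=1$. Then $B_ks_k=-g_k$, so $g_{k+1}=y_k-B_ks_k$ and $\|g_{k+1}\|=\theta_k\|s_k\|\le M\theta_k\|g_k\|$. Now apply (4). ∎

We can now prove the main theorem.

**Theorem 1.** *Suppose that Algorithm 1 skips no update and that Assumptions 1–3 hold.*

*(i) Only finitely many updates are regularized, and $\theta_k\to0$.*

*(ii) If $c_1<1/2$, then $e_{k+1}/e_k\to0$. In particular, (2) holds for every $q\ge1$.*

*Proof:* By (7) and Assumption 3, $v^TH_kv$ is nondecreasing and bounded for each vector $v$. By polarization, $H_k$ converges, and its limit is positive definite. Consequently

$$H_kB_{k+1}\to I\qquad\text{and}\qquad B_{k+1}-B_k\to0.$$

At a regularized update, (6) and (8) give $s_k^TH_kB_{k+1}s_k=\frac12\|s_k\|^2$. The first limit rules this out for large $k$. Thus eventually $y_k=z_k=B_{k+1}s_k$, and

$$\theta_k\le\|B_{k+1}-B_k\|\to0.$$

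This proves (i). If $c_1<1/2$, then (9) gives $e_{k+1}/e_k\to0$. Hence $\alpha_k:=e_{k+q}/e_k\to0$ for every $q\ge1$. ∎

The passage from $B_{k+1}-B_k\to0$ to $\theta_k\to0$ is a familiar step in the theory of secant methods. The point here is that (7) supplies its hypothesis at no cost.

*Remark 1 (comparison with [1, Theorem 3]).* That theorem also assumes a Lipschitz Hessian and the safeguard (11) below, neither of which we have used. Its auxiliary parameter $\kappa$ does not occur in its conclusion. Two further points need comment.

First, [1] requires an update at each iteration, with $M_k$ obtained from Case II. Theorem 1 allows any mixture of ordinary and regularized updates. If the requirement is read as saying that *every* update is regularized, part (i) shows that no infinite run meets it, whatever the value of $c_1$. The statement is then true but empty.

Second, inequality (88) of [1] applies an error bound for the full step without checking that the line search accepts that step. The condition $c_1<1/2$ fills this gap. Once ordinary updates are admitted, the theorem is false for every other value of $c_1$, as Section V shows.

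*Remark 2 (variants discussed in [1]).* A regularized update may use any $M_k$ strictly between the roots of $at^2+bt+c$, provided $M_k\le\max\{-b/(2a),c_M\}$ for a constant $c_M$. Then (7) still holds. Since $b<0$ and $s_k\to0$, (8) becomes $s_k^TH_kz_k\le(\frac12+o(1))\|s_k\|^2$, and the same proof applies.

Backtracking may also be replaced by a Wolfe search that tries $\lambda=1$ first. Its curvature condition is $\nabla f(x_k+\lambda p_k)^Tp_k-c_2g_k^Tp_k\ge0$, with $c_2\in(c_1,1)$, and this implies $\lambda_k\ge(1-c_2)/(LM)$. At $\lambda=1$ the left side is at least $(c_2/M-\theta_k-o(1))\|p_k\|^2$. Lemma 1 therefore holds with $\min\{\bar\theta,c_2/(2M)\}$ in place of $\bar\theta$.

## IV. UPDATES OF EITHER SIGN

We now drop monotonicity and obtain a power rate. With $r_k=z_k-B_ks_k$, the Sherman–Morrison form of (5) is

$$B_{k+1}=B_k+\frac{r_kr_k^T}{r_k^Ts_k},\tag{10}$$

where we set $B_{k+1}=B_k$ if $r_k=0$. Equation (6) still holds. The safeguard imposed in [1, (41)] is

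$$|r_k^Ts_k|\ge\epsilon\|r_k\|\|s_k\|.\tag{11}$$

As in [1, Lemma 3], we assume that $\{M_k\}$ is bounded. Classical SR1 is the case $M_k=0$.

**Theorem 2.** *Consider (1) with backtracking, $c_1<1/2$, and the update (10) at every iteration. Suppose that Assumptions 1–3 and (11) hold, that $\nabla^2f$ is Lipschitz, and that $\{M_k\}$ is bounded. For each $q\ge d+1$ there are constants $C,C'$ such that, for all large $k$,*

$$e_{k+q}\le Ce_k^{\,q-d}e_{k+1}\le C'e_k^{\,q-d+1}.\tag{12}$$

*Moreover, at least $q-d$ indices $j\in\{k,\dots,k+q-1\}$ satisfy $e_{j+1}\le Ce_k^{1/d}e_j$.*

*Proof:* Let $W=\{k,\dots,k+q-1\}$. All implied constants are independent of $k$. Descent and (4) give

$$e_j\le\sqrt{L/\delta}\;e_i\qquad(j\ge i).\tag{13}$$

Using (9) when $\theta_j\le\bar\theta$ and (13) otherwise, we get

$$e_{j+1}=O(\theta_je_j)\qquad\text{for all large }j.\tag{14}$$

It remains to bound products of the $\theta_j$.

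Put $u_j=s_j/\|s_j\|$, $v_j=r_j/\|s_j\|$ and $E_j=B_j-A$. For $j\in W$, (6), (13) and the hypotheses on $\nabla^2f$ and $M_j$ give

$$w_j:=E_{j+1}u_j=\int_0^1\big(\nabla^2f(x_j+ts_j)-A\big)u_j\,dt+\tfrac12M_js_j=O(e_k).$$

Since $v_j=w_j-E_ju_j$, the vectors $v_j$ are bounded. For any unit vector $u$, the symmetry of $E_j$ together with (10) and (11) gives

$$|u^Tv_j|\le\|w_j\|+\|E_ju\|,\qquad\|E_{j+1}u\|\le\|E_ju\|+|u^Tv_j|/\epsilon.$$

Take $u=u_i$, start from $E_{i+1}u_i=w_i$, and apply these inequalities at most $q$ times. We obtain a form of the heredity estimate of [4]:

$$u_i^Tv_j=O(e_k)\qquad(i<j,\ \ i,j\in W).\tag{15}$$

Also, by (11),

$$\theta_j\le\|v_j\|+\tfrac12|M_j|\|s_j\|=O(|u_j^Tv_j|+e_k)\qquad(j\in W).\tag{16}$$

Let $J\subseteq W$ have $n\ge d+1$ elements, and let $l$ be the smallest. Define a matrix $G$ indexed by $J\times J$ by

$$G_{il}=u_i^Tu_l,\qquad G_{ij}=u_i^Tv_j\quad(j\ne l).$$

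It has bounded entries and rank at most $d$, and $G_{ll}=1$. Form a triangular matrix $T$ from $G$ by setting the entries above the diagonal to zero and increasing the modulus of each diagonal entry by $e_k$. By (15), $T=G+N$ with $N=O(e_k)$.

Expand $\det(G+N)$ by linearity in each column. A term with more than $d$ columns from $G$ vanishes, so every remaining term has at least $n-d$ columns from $N$. By (16),

$$\prod_{j\in J\setminus\{l\}}\theta_j=O(|\det T|)=O(e_k^{\,n-d}).\tag{17}$$

Take $J=W$ and multiply (14) over $j=k+1,\dots,k+q-1$. With (13), this proves (12).

Finally, let $J$ consist of $d+1$ indices in $W$ with the largest values of $\theta_j$. By (17), the least of these values is $O(e_k^{1/d})$. At least $q-d$ indices in $W$ therefore have $\theta_j=O(e_k^{1/d})$, and (14) completes the proof. ∎

If the Hessian is Lipschitz, Theorem 2 applies to the tail of every run in Theorem 1(ii). On that tail $M_k=0$, so (11) follows from the test in Algorithm 1.

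The proof in [1] ends with $\alpha_k=O(e_k^{\tilde\kappa(q-d)})$ for an exponent $\tilde\kappa<1$, whereas (12) gives $\alpha_k=O(e_k^{q-d})$. For $q=d+1$ this is a $(d+1)$-step quadratic rate, compared with the $2d$-step quadratic rate for SR1 in [3]. For $d=1$ it is the classical secant estimate $e_{k+2}=O(e_ke_{k+1})$. A related result is due to Griewank, Schlenkrich and Walther [11], who obtain the optimal R-order for a two-sided rank-one update without assuming independent steps.

## V. EXAMPLES

We show that infinite runs satisfying our assumptions exist, and that $c_1<1/2$ is necessary.

### A. A RUN WITH NO SKIPPED UPDATES

Let $d=1$, $f(x)=\frac12(x^2+\cos x)$, $x^*=0$ and $x_0=H_0=1$. Then $\frac12\le f''\le\frac32$, and $f''$ is Lipschitz and strictly increasing on $[0,1]$. For any stepsizes $\lambda_k\in(0,1]$, we claim that

$$0<x_k\le1,\qquad f''(x_k)<B_k\le1.$$

This holds at $k=0$. If it holds at $k$, then $x_k/2\le g_k<B_kx_k$, so

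$$(1-\lambda_k)x_k<x_{k+1}\le(1-\lambda_k/2)x_k.\tag{18}$$

By the mean value theorem, $f''(x_{k+1})<y_k/s_k<B_k$. Algorithm 1 therefore makes an ordinary update, with $B_{k+1}=y_k/s_k$, and the claim follows. Thus no update is skipped, and Assumptions 1–3 and (11) hold.

### B. FAILURE FOR $c_1>1/2$

In this example $f'$ is convex on $[0,1]$. Condition (3) and the trapezoid inequality give

$$c_1g_k|s_k|<f(x_k)-f(x_{k+1})\le\tfrac12(g_k+g_{k+1})|s_k|.$$

Hence $g_{k+1}>(2c_1-1)g_k$. By (4), if $c_1>1/2$ then (2) fails for every $q$.

### C. FAILURE FOR $c_1=1/2$

Generate the sequence of Subsection A with the fixed stepsize $\lambda_k=\beta$. By (18), it converges to zero and violates (2) for every $q$. Also $B_k=\frac12+O(x_k^2)$ and $p_k=-x_k+O(x_k^3)$. We perturb $f$ so that backtracking produces a tail of this sequence.

Take a smooth $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set $F=f+\psi$, where

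$$\psi(x)=-\sum_{k\ge0}(x_k^3-x_{k+1}^3)\,\chi\!\left(\frac{x-x_{k+1}}{x_k-x_{k+1}}\right).$$

By (18), $\psi^{(j)}(x)=O(x^{3-j})$ for $x>0$ and $0\le j\le3$, and $\psi$ is constant on each side of $[0,1]$. So $F''$ is bounded and Lipschitz, with $F''(0)=\frac12$.

Since $\psi'(x_k)=0$, the gradients and matrices along the sequence are unchanged. Since $\psi(x_k)=-x_k^3$,

$$F(x_k+\lambda p_k)-F(x_k)-\tfrac12\lambda g_kp_k=\begin{cases}x_k^3+O(x_k^4),&\lambda=1,\\[2pt]-\frac14\beta(1-\beta)x_k^2+O(x_k^3),&\lambda=\beta.\end{cases}$$

For large $k$, backtracking with $c_1=1/2$ thus rejects $1$ and accepts $\beta$. A tail of the sequence is a run of Algorithm 1 on $F$ that satisfies all the other hypotheses and violates (2). Multiplying $F$ by a positive constant normalizes its initial matrix to $1$.

## VI. CONCLUSION

CuREG-SR1 only adds positive semidefinite terms to its inverse Hessian approximation, so bounded approximations converge. Near a nondegenerate minimizer, with no skipped updates and $c_1<1/2$, this gives one-step Q-superlinear convergence and hence the main theorem of [1]. Under the hypotheses of Theorem 2, a determinant replaces monotonicity and gives a $(d+1)$-step quadratic rate. As in [1], the bounds on the matrices and the absence of skipping are assumed rather than derived.
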